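\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\intercal}

\title{A Direct Proof that Verifying Control Invariance\\ of H-Polytopes is coNP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Villanueva and Houska recently showed that it is \textsc{coNP}-complete to decide whether an H-polytope is control invariant for a discrete-time linear system whose inputs range over an H- or V-polytope. Their proof rests on the hardness of polytope containment. We give a simpler proof that starts from Boolean satisfiability and needs no geometric hardness result. The candidate set is a cube, the input set is a simplex, and the input matrix is the literal--clause incidence matrix of a formula. An inspection of signs shows that the cube is control invariant exactly when the formula is unsatisfiable.

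\medskip
\noindent\textbf{Keywords:} Control Invariance, Polytopes, Satisfiability, Computational Complexity
\end{abstract}

\section{Introduction}

Control invariance of a set means that a controller can prevent the state from ever leaving it, using only admissible inputs. The property underlies much of constrained control~\cite{Blanchini1999,Houska2025}, including the design of terminal constraints for predictive controllers~\cite{Mayne2000}. For a linear system with polytopic input constraints and a candidate polytope described by its vertices, it can be tested with one linear program per vertex, by a result of Gutman and Cwikel~\cite{Gutman1986}.

For a candidate described by inequalities, Villanueva and Houska~\cite{Villanueva2026} proved that the test is \textsc{coNP}-complete. Their reduction is short, but it starts from the question of whether a cube lies in the convex hull of given points. The hardness of that question is imported from the containment theorem of Freund and Orlin~\cite{Freund1985}, in the form recorded in~\cite[Prop.~2.1]{Kellner2016}. The usual route to such containment theorems is norm maximization~\cite{Freund1985,Mangasarian1986,Bodlaender1990}: a combinatorial problem is encoded in a polytope, and an estimate shows that the answer depends on whether this polytope fits into a ball of suitable radius.

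Hardness is also known for general statements of the form ``for all $x$ there is a $u$ satisfying given linear inequalities'', which arise in adjustable robust optimization~\cite{BenTal2004} and quantified linear programming~\cite{Subramani2007}. Control invariance is a special statement of this form, in which the same polytope constrains both the state and its successor.

\subsection*{Contribution}

We prove the full theorem of~\cite{Villanueva2026}, restated below as Theorem~\ref{thm:main}, by a single reduction from satisfiability. This reduction is about as short as the step from containment to invariance in~\cite{Villanueva2026}, and it replaces both that step and the containment theorem. The idea is that the state proposes a truth assignment and the controller must respond with a violated clause. A true literal sits on the upper boundary of the cube, so any positive weight on a satisfied clause pushes the state out. There is therefore no radius to choose and no gap to estimate. The construction also yields a full-dimensional candidate and data in $\{0,\pm1\}$ at no extra cost.

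What is new here is the reduction, and several of its ingredients are familiar. From~\cite{Villanueva2026} we keep the two-block state and the use of a simplex as input set, which handles both representations at once. Expressing a choice through simplex weights is standard in disjunctive programming~\cite{Balas1979}. It is equally standard to read cube vertices as truth assignments and to round by signs; see, for instance, the reduction from 3-SAT to containment in a ball in~\cite[Thm.~3.4]{Kellner2013}. Membership in \textsc{coNP} follows from the vertex argument of~\cite{Gutman1986,Villanueva2026}, which we include to make the proof complete.

\section{Preliminaries}

We fix notation and state the textbook facts on which the proof depends. The symbols $I$, $e_j$, and $\ones$ denote the identity matrix, the $j$-th unit vector, and the vector of ones.

\subsection{Complexity Classes}

The class \textsc{coNP} consists of the decision problems for which a negative answer has a certificate of polynomial length that can be checked in polynomial time. A problem is \textsc{coNP}-hard if all of \textsc{coNP} reduces to it in polynomial time, and \textsc{coNP}-complete if it also lies in the class. Reductions are many-one unless stated otherwise.

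A \emph{literal} is a Boolean variable or its negation, a \emph{clause} is a set of literals, and a \emph{CNF formula} is a list of clauses. The formula is \emph{satisfiable} if some truth assignment makes at least one literal in each clause true.

\begin{theorem}[Cook--Levin; see \cite{Cook1971,Arora2009}]
\label{thm:cook}
Satisfiability of CNF formulas is \textsc{NP}-complete. Equivalently, their unsatisfiability is \textsc{coNP}-complete.
\end{theorem}

\subsection{Polytope Representations}

An \emph{H-polytope} is a bounded set $\{x\in\mathbb R^n \mid Hx\le h\}$, specified by $(H,h)$. A \emph{V-polytope} is a set $\{V\mu \mid \mu\ge0,\ \ones^\tr\mu=1\}$, specified by $V$. We use two facts, both only for membership in \textsc{coNP}.
\begin{enumerate}
\item[(F1)] An H-polytope in $\mathbb R^n$ is the convex hull of its vertices, and each vertex is the unique solution of some $n$ of the equations $H_ix=h_i$, where $H_i$ is the $i$-th row of $H$~\cite[Ch.~8]{Schrijver1986}.
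\item[(F2)] For rational data, one can in polynomial time test a square linear system for nonsingularity and solve it~\cite[Ch.~3]{Schrijver1986}, and decide whether a system of linear inequalities is feasible~\cite{Khachiyan1979}.
\end{enumerate}

\subsection{Control Invariance}

The systems under study have the form
\begin{equation}
\label{eq:system}
x^+=Ax+Bu,\qquad u\in\mathbb U,
\end{equation}
where $A$ is an $n\times n$ matrix, $B$ is an $n\times m$ matrix, and $\mathbb U\subseteq\mathbb R^m$ is a polytope.

\begin{definition}
We call $X\subseteq\mathbb R^n$ \emph{control invariant} for~\eqref{eq:system} if each $x\in X$ admits an input $u\in\mathbb U$ with $Ax+Bu\in X$.
\end{definition}

\begin{assumption}[Input Data]
\label{ass:data}
An instance consists of $A$, $B$, an H-polytope $X=\{x\mid Hx\le h\}$, and an H- or V-polytope $\mathbb U$. All entries are rational and encoded in binary, and the dimensions are part of the input.
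\end{assumption}

\section{Verification of Control Invariance}

We can now state the result to be proved.

\begin{theorem}[Villanueva and Houska~\cite{Villanueva2026}]
\label{thm:main}
Under Assumption~\ref{ass:data}, it is \textsc{coNP}-complete to decide whether the H-polytope $X$ is control invariant for~\eqref{eq:system}. This is true when $\mathbb U$ is an H-polytope and also when it is a V-polytope.
\end{theorem}

Section~\ref{sec:hardness} reduces unsatisfiability to this problem, and Section~\ref{sec:completeness} places the problem in \textsc{coNP}.

\subsection{Hardness}
\label{sec:hardness}

Let $\varphi$ be a CNF formula with variables $z_1,\dots,z_k$ and clauses $C_1,\dots,C_m$, where $k,m\ge1$. List the literals as
\[
(\ell_1,\dots,\ell_{2k})=(z_1,\dots,z_k,\neg z_1,\dots,\neg z_k).
\]
We use one state coordinate per literal and one input per clause. With $k\times k$ blocks in $A$, set
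\begin{gather*}
A=\begin{pmatrix} I&0\\ -I&0\end{pmatrix},
\qquad
B_{ij}=\begin{cases}1&\text{if }\ell_i\in C_j,\\ 0&\text{otherwise,}\end{cases}\\[1ex]
X=[-1,1]^{2k},
\qquad
\mathbb U=\{u\in\mathbb R^m\mid u\ge0,\ \ones^\tr u=1\}=\operatorname{conv}\{e_1,\dots,e_m\}.
\end{gather*}
These data, with either description of $\mathbb U$, can be written down in polynomial time. We show that
\begin{equation}
\label{eq:claim}
X\text{ is control invariant}\quad\Longleftrightarrow\quad\varphi\text{ is unsatisfiable}.
\end{equation}

\emph{Suppose that $\varphi$ is satisfiable.} Fix a satisfying assignment, and put $x_i=1$ if $\ell_i$ is true and $x_i=-1$ otherwise. Then $x\in X$ and $Ax=x$. Any $u\in\mathbb U$ has an entry $u_j>0$, and the clause $C_j$ contains a true literal $\ell_i$. Since $B$ and $u$ are nonnegative,
\[
(Ax+Bu)_i\ \ge\ 1+u_j\ >\ 1.
\]
Thus every admissible input takes $x$ out of $X$.

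\emph{Suppose that $\varphi$ is unsatisfiable.} Let $x\in X$ be arbitrary, and note that
\[
y=Ax=(x_1,\dots,x_k,-x_1,\dots,-x_k)^\tr\in X.
\]
For $i\le k$, declare $z_i$ true if $x_i\ge0$ and false otherwise. Then every false literal $\ell_i$, $1\le i\le 2k$, has $y_i\in[-1,0]$. As $\varphi$ is unsatisfiable, some clause $C_j$ contains only false literals. The input $u=e_j$ adds $1$ to the coordinates of $y$ belonging to these literals and leaves the others unchanged. Thus $Ax+Be_j\in X$.

This proves~\eqref{eq:claim}, and \textsc{coNP}-hardness follows from Theorem~\ref{thm:cook}.

\begin{remark}
The candidate above is the full-dimensional standard cube, and every entry of the instance is $0$, $1$, or $-1$. In particular, the problem is \textsc{coNP}-hard in the strong sense.
\end{remark}

\begin{remark}
Remarks~1 and~2 of~\cite{Villanueva2026} discuss the further restrictions that $m\le n$ and that $(A,B)$ be controllable, the latter by a perturbation argument. Neither is part of Theorem~\ref{thm:main}, but both can be imposed together, keeping a cube as candidate and data in $\{0,\pm1\}$.

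Assume $k\ge2$, adding an unused variable if needed, and append to $\varphi$ the $2k$ clauses that contain all literals but one. Each contains a variable and its negation, so satisfiability is unaffected. Now $B$ contains the invertible $2k\times2k$ block $\ones\ones^\tr-I$ and hence has full row rank. With $m$ the new number of clauses, append $m$ delay states
\[
w_1^+=x_1,\qquad w_r^+=w_{r-1}\quad(2\le r\le m),
\]
and take $[-1,1]^{2k+m}$ as the candidate. Every state in this cube has $w^+\in[-1,1]^m$, so~\eqref{eq:claim} still holds, and $n=2k+m>m$. Unconstrained inputs can prescribe the successive vectors $x(1),\dots,x(m+1)$ freely. Since $w_r(m+1)=x_1(m+1-r)$, every state is reachable at time $m+1$, and the enlarged system is controllable.
\end{remark}

\subsection{Completeness}
\label{sec:completeness}

Consider now an arbitrary instance. The set
\[
F=\{x\in\mathbb R^n\mid \exists u\in\mathbb U:\ Ax+Bu\in X\}
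\]
is a projection of a convex set, hence convex, and control invariance means $X\subseteq F$. By (F1), this inclusion fails exactly when some vertex of $X$ lies outside $F$. As a certificate, take the indices of $n$ equations $H_ix=h_i$ that determine such a vertex.

The verifier accepts if these equations have a unique solution $x$, if $Hx\le h$, and if the system
\begin{equation}
\label{eq:lp}
HBu\le h-HAx,\qquad u\in\mathbb U
\end{equation}
is infeasible. When $\mathbb U$ is a V-polytope, the last constraint is written as $u=V\mu$, $\mu\ge0$, $\ones^\tr\mu=1$. In both representations~\eqref{eq:lp} is a linear system of polynomial size, so all checks take polynomial time by (F2). Every negative instance has an accepted certificate, and every accepted certificate exhibits a point of $X\setminus F$. The problem therefore lies in \textsc{coNP}, and Theorem~\ref{thm:main} is proved. \qed

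\begin{remark}
Polynomial-time linear programming is only a convenience here. One can instead add Farkas multipliers for~\eqref{eq:lp} to the certificate, as is done in~\cite{Villanueva2026}.
\end{remark}

\section{Practical Implication}

A union of control invariant sets is control invariant, so $X$ has a largest control invariant subset $X_\infty$. The hardness of computing it is Corollary~1 of~\cite{Villanueva2026}. Applied to our instances, the same deduction shows that unit bounds on the individual states already cause this difficulty.

\begin{corollary}
\label{cor:maximal}
Fix an exact output format whose sets can be tested for equality with a rational H-polytope in polynomial time. Computing $X_\infty$ in this format is \textsc{coNP}-hard under polynomial-time Turing reductions, even if $X=[-1,1]^n$, the input set is the standard simplex, and $A$ and $B$ have entries in $\{0,\pm1\}$.
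\end{corollary}

\subsection{Proof of Corollary~\ref{cor:maximal}}

Given $\varphi$, build the instance of Section~\ref{sec:hardness}, obtain $X_\infty$ with one oracle call, and test whether $X_\infty=X$. Equality holds exactly when $X$ is control invariant. By~\eqref{eq:claim}, the test decides whether $\varphi$ is unsatisfiable. \qed

\section{Conclusion}

The hardness of verifying control invariance follows from the Cook--Levin theorem in one step: when the incidence matrix of a formula serves as input matrix, keeping the state in a cube amounts to finding a violated clause for every assignment. Together with the usual vertex certificate, this gives the theorem of Villanueva and Houska without any appeal to the hardness of polytope containment.

\begin{thebibliography}{99}

\bibitem{Arora2009}
S.~Arora and B.~Barak.
\emph{Computational Complexity: A Modern Approach}.
Cambridge University Press, 2009.

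\bibitem{Balas1979}
E.~Balas.
Disjunctive programming.
\emph{Annals of Discrete Mathematics}, 5:3--51, 1979.

\bibitem{BenTal2004}
A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski.
Adjustable robust solutions of uncertain linear programs.
\emph{Mathematical Programming}, 99(2):351--376, 2004.

\bibitem{Blanchini1999}
F.~Blanchini.
Set invariance in control.
\emph{Automatica}, 35(11):1747--1767, 1999.

\bibitem{Bodlaender1990}
H.L.~Bodlaender, P.~Gritzmann, V.~Klee, and J.~van Leeuwen.
Computational complexity of norm-maximization.
\emph{Combinatorica}, 10(2):203--225, 1990.

\bibitem{Cook1971}
S.A.~Cook.
The complexity of theorem-proving procedures.
In \emph{Proceedings of the Third Annual ACM Symposium on Theory of Computing}, pages 151--158, 1971.

\bibitem{Freund1985}
R.M.~Freund and J.B.~Orlin.
On the complexity of four polyhedral set containment problems.
\emph{Mathematical Programming}, 33(2):139--145, 1985.

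\bibitem{Gutman1986}
P.O.~Gutman and M.~Cwikel.
Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states.
\emph{IEEE Transactions on Automatic Control}, 31(4):373--376, 1986.

\bibitem{Houska2025}
B.~Houska, M.A.~M\"uller, and M.E.~Villanueva.
Polyhedral control design: Theory and methods.
\emph{Annual Reviews in Control}, 60:100992, 2025.

\bibitem{Kellner2016}
K.~Kellner and T.~Theobald.
Sum of squares certificates for containment of H-polytopes in V-polytopes.
\emph{SIAM Journal on Discrete Mathematics}, 30(2):763--776, 2016.

\bibitem{Kellner2013}
K.~Kellner, T.~Theobald, and C.~Trabandt.
Containment problems for polytopes and spectrahedra.
\emph{SIAM Journal on Optimization}, 23(2):1000--1020, 2013.

\bibitem{Khachiyan1979}
L.G.~Khachiyan.
A polynomial algorithm in linear programming.
\emph{Doklady Akademii Nauk SSSR}, 244(5):1093--1096, 1979.

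\bibitem{Mangasarian1986}
O.L.~Mangasarian and T.-H.~Shiau.
A variable-complexity norm maximization problem.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 7(3):455--461, 1986.

\bibitem{Mayne2000}
D.Q.~Mayne, J.B.~Rawlings, C.V.~Rao, and P.O.M.~Scokaert.
Constrained model predictive control: Stability and optimality.
\emph{Automatica}, 36(6):789--814, 2000.

\bibitem{Schrijver1986}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
John Wiley \& Sons, 1986.

\bibitem{Subramani2007}
K.~Subramani.
On a decision procedure for quantified linear programs.
\emph{Annals of Mathematics and Artificial Intelligence}, 51(1):55--77, 2007.

\bibitem{Villanueva2026}
M.E.~Villanueva and B.~Houska.
Verifying control invariance of H-polytopes is coNP-complete.
arXiv:2610.36773, 2026.

\end{thebibliography}

\end{document}
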